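\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,enumitem,hyperref}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cLa}{\mathcal{L}^{\mathrm{abs}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\Risk}{Risk}

\title{Private Convex Optimization in Every Geometry,\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study differentially private (DP) minimization of convex losses over an arbitrary convex body $\Theta\subseteq\R^d$, where the losses are Lipschitz in an arbitrary norm. We give a single polynomial-time pure-DP algorithm whose expected excess empirical risk on $n$ records is $O(S\log^4 d/(\eps n))$. Here $S=\sup_r r\ln N(\Theta,r)$, and $N(\Theta,r)$ is the covering number of the body in the given norm. For \emph{every} body and \emph{every} norm, every pure-DP algorithm has risk $\Omega(S/(\eps n))$ once $n\ge d/\eps$. This condition on $n$ is necessary up to polylogarithmic factors: well below it, no algorithm that makes polynomially many oracle queries is nearly optimal on all bodies. Our main tool is an explicit log-concave distribution that can replace the nets of a chaining argument. As a special case, we obtain a polynomial-time algorithm for private isotonic regression with convex losses over any poset, whose risk is optimal up to polylogarithmic factors.
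\end{abstract}

\section{Introduction}

Minimizing a convex empirical risk under convex constraints is one of the most common tasks in statistics and machine learning. The constraints express what is known about the model: it may be sparse, smooth, monotone or convex. Such knowledge is often what makes a high-dimensional problem tractable.

We ask how much the constraints help when the output must be differentially private (DP)~\cite{DMNS06}. Under pure DP, the standard general-purpose bound is due to Bassily, Smith and Thakurta~\cite{BST14}: in dimension $d$, an excess risk of order $d/(\eps n)$ times the diameter is achievable in polynomial time. This is tight for a ball, but it can be very loose. Ghazi, Kamath, Kumar and Manurangsi~\cite{GKKM22} showed that for isotonic regression on a poset $\cX$, where $d=|\cX|$, the factor $d$ can be replaced by roughly $\wid(\cX)\log|\cX|$. Their algorithm is tailored to monotone functions, and its running time is exponential in the width. They asked whether it can be made faster. Their result also raises two broader questions. Which property of a constraint set determines the cost of privacy? Can one efficient algorithm exploit that property wherever it is present? We answer both.

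We use the following notation. Let $\Theta\subseteq\R^d$ be a convex body, and let $\|\cdot\|$ be any norm, with unit ball $B$. Distances and diameters refer to this norm. A \emph{record} is a convex $1$-Lipschitz function $\ell:\Theta\to\R$, and a dataset is a tuple $D=(\ell_1,\dots,\ell_n)$. The \emph{empirical risk} is $\cL(\theta;D):=\frac1n\sum_i\ell_i(\theta)$, and the \emph{excess empirical risk} of $\theta$ is $\cL(\theta;D)-\min_\Theta\cL(\cdot\,;D)$. We write $\Risk_{n,\eps}(\Theta)$ for the infimum, over all $\eps$-DP algorithms, of the worst-case expected excess empirical risk. Throughout, $\eps\in(0,1]$ and $\eps n\ge1$, and $\log$ is in base $2$.

Let $N(A,r)$ be the least number of translates of $rB$ that cover a set $A$. Our bounds are stated in terms of
\[
S(\Theta):=\sup_{r>0}\ r\ln N(\Theta,r)
\qquad\text{and}\qquad
S_m(\Theta):=\sup_{r>0}\ r\min\{m,\ln N(\Theta,r)\}.
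\]
The quantity $S(\Theta)$ always lies between $\diam(\Theta)/3$ and $2d\diam(\Theta)$.

\subsection{Our Results}

\paragraph{General Convex Bodies.}
Our main result is an algorithm that needs only oracle access to the body, the norm and the losses. It does not need to know $S(\Theta)$. Section~\ref{sec:prelim} describes the model.

\begin{theorem}[Upper Bound for Every Geometry]\label{thm:main}
There is a polynomial-time $\eps$-DP algorithm that, for every convex body $\Theta\subseteq\R^d$ and every norm, has expected excess empirical risk
\[
O\left(\frac{S(\Theta)\cdot\log^2(2d)\cdot\log^2(2\min\{d,\eps n\})}{\eps n}\right).
\]
\end{theorem}

\begin{theorem}[Lower Bound for Every Geometry]\label{thm:lb}
For every convex body and every norm, $\Risk_{n,\eps}(\Theta)\ge S_{\eps n}(\Theta)/(120\,\eps n)$. In particular, if $n\ge d/\eps$, then $\Risk_{n,\eps}(\Theta)=\Omega(S(\Theta)/(\eps n))$.
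\end{theorem}

Thus, for $n\ge d/\eps$, one efficient algorithm is within a factor $O(\log^4(2d))$ of the best algorithm designed for the given body and norm, even if the latter has unlimited time. To our knowledge, the best factor previously known for general bodies and norms was $O(d)$, from the exponential mechanism~\cite{BST14}. For a concrete example, take the unit $\ell_p$ ball with $\ell_q$-Lipschitz losses, where $1\le p\le q\le\infty$. Sch\"utt's entropy estimates~\cite{Schutt84} give $S(\Theta)=d^{1-1/p+1/q}$ up to a logarithmic factor.

We do not determine the risk up to constants, and $S(\Theta)$ alone cannot do so. In Section~\ref{sec:tight} we exhibit a body for which Theorem~\ref{thm:lb} is tight, and another whose risk is larger than that bound by a factor $\Omega(\log^2d)$.

\paragraph{Small Datasets.}
Theorem~\ref{thm:main} holds for all $n$, and it is nearly optimal whenever $S_{\eps n}(\Theta)$ is comparable to $S(\Theta)$. When $\eps n\ll d$ the two can differ. In that range, no efficient algorithm is nearly optimal on every body.

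\begin{theorem}\label{thm:oracle}
Let the norm be Euclidean, and let $5\le\eps n\le d/32$. Consider any algorithm that is $\eps$-DP for every input body and makes at most $e^{\eps n}$ membership queries to it. There is a body $\Theta$ on which its worst-case expected excess empirical risk is
$\Omega\big(\min\{\eps n,\sqrt{d/(\eps n)}\}\big)\cdot\Risk_{n,\eps}(\Theta)$.
\end{theorem}

\paragraph{Log-Concave Noise.}
The main new ingredient in Theorem~\ref{thm:main} is a geometric statement. For a symmetric convex body $K$, let $\|\cdot\|_K$ be the norm with unit ball $K$, and let $\dist_K$ denote distance in that norm.

\begin{theorem}\label{thm:noise}
Let $K\subseteq\R^d$ be a symmetric convex body, let $s\ge S(K)$, and let $J:=\lceil\log d\rceil+1$. Define
\begin{equation}\label{eq:V}
V_s(y):=\frac1J\sum_{j=0}^{J-1}\dist_K\big(y,\ 4sJj\cdot B\big).
\end{equation}
Then $V_s$ is convex and $1$-Lipschitz with respect to $\|\cdot\|_K$, and a random vector $Y$ with density proportional to $e^{-V_s}$ satisfies $\E\|Y\|\le4sJ^2$.
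\end{theorem}

As a by-product, adding the noise $Y/\eps$ answers any set of linear queries with nearly optimal error in any norm (see Section~\ref{sec:lb}). For Euclidean error, nearly optimal mechanisms were given by Hardt and Talwar~\cite{HT10} and by Bhaskara et al.~\cite{BDKT12}.

\paragraph{Shape-Constrained Regression.}
In regression, the data are pairs $(x_i,y_i)$, and a function $f$ incurs the losses $\ell(f(x_i),y_i)$. By Theorem~\ref{thm:main}, an entropy bound in the supremum norm is enough to obtain an efficient private algorithm.

\begin{corollary}\label{cor:shape}
Let $\ell$ be convex and $L$-Lipschitz in its first argument.
\begin{enumerate}[label=(\roman*),nosep]
\item Let $\cX$ be a finite poset with $a(\cX)$ antichains, so that $\ln a(\cX)\le\wid(\cX)\ln(|\cX|+1)$. Isotonic regression over $\cX$ with values in $[0,1]$ has an $\eps$-DP algorithm with running time $(n|\cX|)^{O(1)}$ and expected excess empirical risk
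$O\big(L\ln a(\cX)\log^2(2|\cX|)\log^2(2\eps n)/(\eps n)\big)$.
\item Regression over the convex functions $[0,1]^2\to[0,1]$ that are $1$-Lipschitz in the $\ell_1$ distance has an $\eps$-DP algorithm with running time $n^{O(1)}$ and expected excess empirical risk $O(L\log^4(2n)/(\eps n))$.
\end{enumerate}
\end{corollary}

Part (i) answers the running-time question of~\cite{GKKM22} for convex losses, at the price of at most a factor $O(\log^2(2|\cX|))$ in the risk. It matches their lower bound up to polylogarithmic factors.

\paragraph{Organization.}
Section~\ref{sec:prelim} collects the tools we use. Section~\ref{sec:noise} proves Theorem~\ref{thm:noise}. Section~\ref{sec:opt} contains the algorithm and the lower bounds, and Section~\ref{sec:shape} derives Corollary~\ref{cor:shape}. We review further related work in Section~\ref{sec:related} and list open questions in Section~\ref{sec:conc}.

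\section{Background on Differential Privacy and Convex Geometry}\label{sec:prelim}

Datasets of the same size are \emph{neighboring} if they differ in at most one record.

\begin{definition}[\cite{DMNS06}]
A randomized algorithm $\cM$ is \emph{$\eps$-DP} if $\Pr[\cM(D)\in W]\le e^\eps\Pr[\cM(D')\in W]$ for all neighboring $D,D'$ and all measurable sets $W$.
\end{definition}

We use two standard properties. By \emph{basic composition}, the privacy parameters of adaptively chosen steps add up. By \emph{group privacy}, changing $k$ records changes the probability of any event by a factor of at most $e^{k\eps}$.

\paragraph{Exponential Mechanism.}
We need the version with a general base measure.

\begin{lemma}[\cite{MT07}]\label{lem:em}
Let $\nu$ be a probability measure, let $\nu(C)>0$, and let $q$ be a function that is bounded below on $C$. For $\lambda>0$, let $\mu$ be the probability measure on $C$ proportional to $e^{-\lambda q}\nu$.
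\begin{enumerate}[label=(\roman*),nosep]
\item Suppose that only $q$ depends on the dataset, and that it changes by at most $\Delta$ on $C$ between neighbors. Then sampling from $\mu$ is $2\lambda\Delta$-DP.
\item If $\nu\{y\in C:q(y)\le q^*\}\ge e^{-h}$, then $\E_\mu q\le q^*+h/\lambda$.
\end{enumerate}
\end{lemma}

For (ii), note that the normalizing constant satisfies $Z\ge e^{-\lambda q^*-h}$, and that $0\le\mathrm{KL}(\mu\|\nu)=-\lambda\E_\mu q-\ln Z$.

\paragraph{Convex Geometry.}

\begin{fact}[Anderson's inequality~\cite{Anderson55}]\label{fact:anderson}
If $\mu$ has an even log-concave density and $C$ is a symmetric convex set, then $\mu(x+C)\le\mu(C)$ for all $x$.
\end{fact}

\begin{lemma}\label{lem:entropy}
For every convex body $\Theta\subseteq\R^d$ and every $m\ge1$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\diam(\Theta)/3\le S_m(\Theta)\le S(\Theta)\le2d\diam(\Theta)$;
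\item $N(\Theta-\Theta,2r)\le N(\Theta,r)^2$, and hence $S(\Theta-\Theta)\le4S(\Theta)$;
\item $S(\Theta)\le5\max\{1,d/m\}\,S_m(\Theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the volume bound $\ln N(aB,r)\le d\ln(1+2a/r)\le2da/r$, which gives the last inequality in (i). The first holds because $N(\Theta,r)\ge2$ for $r<\diam(\Theta)/2$. For (ii), take differences of the centers of a cover.

For (iii), we have $S_d\le\max\{1,d/m\}S_m$, so it suffices to show that $S\le5S_d$. Let $r_0:=S_d/d$. If $r>r_0$, then $\ln N(\Theta,r)<d$, and so $r\ln N(\Theta,r)\le S_d$. If $r\le r_0$, then
\[
r\ln N(\Theta,r)\le r\ln N(\Theta,2r_0)+r\ln N(2r_0B,r)\le rd+4dr_0\le5S_d.\qedhere
\]
\end{proof}

\paragraph{Computational Model.}
We work in the usual oracle model with real arithmetic. Let $B_2$ be the Euclidean unit ball. A body $Q$ is \emph{$R$-bounded} if it is given by a membership oracle together with a point $x_0$ such that $x_0+R^{-1}B_2\subseteq Q\subseteq x_0+RB_2$. We assume that $\Theta$ and $B$ are $R$-bounded, with centers $\theta_0$ and $0$, and that each record is given by an evaluation oracle. Polynomial time means time polynomial in $d$, $n$ and $\log R$.

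\begin{fact}[\cite{GLS88,LV06}; see \cite{BLNR15} for sampling with inexact evaluations]\label{fact:algo}
Let $Q\subseteq\R^p$ be an $R$-bounded convex body. Let $f:Q\to\R$ be convex and $R$-Lipschitz in the Euclidean norm, given by an oracle that evaluates it to any requested precision. In time polynomial in $p$, $\log R$ and $\log(1/\eta)$, one can
\begin{enumerate}[label=(\roman*),nosep]
\item deterministically find a point of $Q$ at which $f$ is within $\eta$ of its minimum;
\item sample, within total variation distance $\eta$, from the density proportional to $e^{-f}$ on $Q$.
\end{enumerate}
\end{fact}

\section{Log-Concave Noise for General Norms}\label{sec:noise}

We start from the density proportional to $e^{-\|y\|_K}$, which is the $K$-norm noise of~\cite{HT10}. It is spread over $d\cdot K$, and this set may be much too large in the norm $\|\cdot\|$. We shrink it in $\lceil\log d\rceil$ steps.

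Suppose that the current measure is concentrated on $aK+bB$. Covering $aK$ by balls shows that \emph{some} ball of radius a little larger than $b$ has mass that is not too small. By Anderson's inequality, so does the ball of that radius at the origin. We then penalize the $K$-distance to this ball, which roughly halves $a$ and keeps the density even and log-concave. The cover appears only in the analysis, so it never has to be computed. The idea of combining a cover with Anderson's inequality comes from the study of Gaussian small-ball probabilities~\cite{KL93}.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
The $K$-distance to a symmetric convex set is even, convex, and $1$-Lipschitz in $\|\cdot\|_K$. Hence $V_s$ has these three properties, for every $s>0$.

For $j\ge0$, let $\varphi_j(y):=\dist_K(y,4sjB)$. Let $\mu_j$ be the probability measure with density proportional to $\exp(-\varphi_0-\dots-\varphi_j)$, and let $a_j:=\E_{\mu_j}\varphi_j$. Each $\mu_j$ has an even log-concave density. Under $\mu_0$, the variable $\varphi_0=\|y\|_K$ has a Gamma distribution with shape $d$, so $a_0=d$. We claim that
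\begin{equation}\label{eq:halving}
a_{j+1}\le a_j/2+\ln2.
\end{equation}

By Markov's inequality, the set $\{\varphi_j\le2a_j\}=2a_jK+4sjB$ has $\mu_j$-measure at least $1/2$. Since $s\ge S(K)$,
\[
N(2a_jK,4s)=N(K,2s/a_j)\le e^{a_j/2}.
\]
Therefore $2a_jK+4sjB$ is covered by at most $e^{a_j/2}$ translates of $4s(j+1)B$. One of these translates has $\mu_j$-measure at least $\frac12e^{-a_j/2}$. By Fact~\ref{fact:anderson},
\[
\mu_j\{\varphi_{j+1}=0\}=\mu_j\big(4s(j+1)B\big)\ge\tfrac12e^{-a_j/2}.
\]
The measure $\mu_{j+1}$ is proportional to $e^{-\varphi_{j+1}}\mu_j$. So Lemma~\ref{lem:em}(ii), with $\lambda=1$ and $q^*=0$, gives~\eqref{eq:halving}.

Iterating~\eqref{eq:halving}, we get $a_{J-1}\le d\,2^{-(J-1)}+2\ln2<2.4$. By Lemma~\ref{lem:entropy}(i) and the symmetry of $K$, we have $K\subseteq1.5sB$. Thus $\|y\|\le4s(J-1)+1.5s\,\varphi_{J-1}(y)$ for every $y$, and a sample $Y'\sim\mu_{J-1}$ satisfies $\E\|Y'\|\le4sJ$. Finally, $V_s(y)=\sum_{j<J}\varphi_j(y/J)$, so $Y$ has the same law as $JY'$.
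\end{proof}

\section{DP Convex Optimization over General Bodies}\label{sec:opt}

In this section, $K:=\Theta-\Theta$, and $\cLa(\theta):=\sum_i\ell_i(\theta)$ is the unnormalized risk.

\subsection{An Efficient Algorithm}

The outline follows the isotonic regression algorithm of~\cite{GKKM22}. That algorithm determines its output one scale at a time, scores each coarse choice by its best completion, and uses the fact that the sensitivity shrinks with the scale. In our setting, stage $k$ chooses a ball of radius $r_k=t2^{-k}$ near the previous one. The score of a ball is the least loss inside it, which is a convex function of its center.

The difficulty is the base measure from which the center is drawn. It must give enough mass to the ball around \emph{every} point of $\Theta$. The uniform measure on $\Theta$ fails: near the tip of a cone its mass is exponentially small in $d$, however thin the cone is. The uniform measure on a net works, but a net may be exponentially large, and it cannot in general be found from the oracles. We will use rescaled copies of the noise from Theorem~\ref{thm:noise}, so that every stage samples from a log-concave density. The property we need is the following.

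\begin{definition}
Let $T:=\lfloor\log(\eps n)\rfloor+1$. Probability measures $\nu_1,\dots,\nu_T$ on $\R^d$ form a \emph{$t$-covering family} if $\diam(\Theta)\le9t$ and
\[
\nu_k\big(x+t2^{-k}B\big)\ge\exp(-3\cdot2^k)\qquad\text{for all }x\in K\text{ and all }k\le T.
\]
\end{definition}

\begin{lemma}\label{lem:family}
Let $Y$ have density proportional to $e^{-V}$, where $V$ is $1$-Lipschitz in $\|\cdot\|_K$. If $\Pr[\|Y\|\le t]\ge1/2$, then the laws $\nu_k$ of $2^{-k}Y$ form a $t$-covering family.
\end{lemma}

\begin{proof}
For every $z$, the Lipschitz condition gives $\Pr[Y\in z+tB]\ge\frac12e^{-\|z\|_K}$. Taking $z=2^kx$ proves the bound on $\nu_k$. Now suppose that some $x\in K$ has $\|x\|>6t$. Then the seven balls $\frac i3x+tB$ with $i=-3,\dots,3$ are disjoint, and each has mass at least $1/(2e)>1/7$. This is impossible, so $\diam(\Theta)\le6t$.
\end{proof}

The centers we sample may lie outside $\Theta$, so we extend the loss to $\R^d$. Let $\tilde\ell_i(x):=\min_{\theta\in\Theta}(\ell_i(\theta)+\|x-\theta\|)$. This function is convex and $1$-Lipschitz, and it equals $\ell_i$ on $\Theta$. Define
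\begin{equation}\label{eq:F}
F(x):=\sum_{i=1}^n\tilde\ell_i(x)+3n\dist(x,\Theta),
\qquad
F_k(y):=\min_{x\in y+r_kB}F(x).
\end{equation}
Both functions are convex and $4n$-Lipschitz, and $F=\cLa$ on $\Theta$. The procedure is given as Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{DP Convex Optimization from a Covering Family.}
\label{alg:main}
\begin{algorithmic}
\STATE {\bf Input:} dataset $D$, privacy parameter $\eps$, scale $t$, measures $\nu_1,\dots,\nu_T$.
\STATE {\bf Output:} a point of $\Theta$.
\STATE For all $k$, let $r_k\gets t2^{-k}$ and $b_k\gets\min\{1,\sqrt{d/2^k}\}$
\STATE $\Lambda\gets\sum_{k=1}^Tb_k$ and $c_0\gets\theta_0$
\FOR{$k=1,\dots,T$}
\STATE $\eps_k\gets\eps b_k/\Lambda$
\STATE $\nu_k'\gets\nu_k$ if $2^k\le d$, and $\nu_k'\gets$ the uniform measure on $19r_kB$ otherwise
\STATE Sample $z_k\in19r_kB$ from the measure proportional to $\exp\big(-\frac{\eps_k}{80r_k}F_k(c_{k-1}+z)\big)\,\nu_k'(dz)$
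\STATE $y_k\gets c_{k-1}+z_k$
\STATE Without using $D$, compute $c_k\in\Theta$ with $\|c_k-y_k\|\le\dist(y_k,\Theta)+r_k$
\ENDFOR
\RETURN $c_T$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:local}
Algorithm~\ref{alg:main} is $\eps$-DP for any data-independent $t$ and measures with $\nu_k(19r_kB)>0$. If the measures form a $t$-covering family, its expected excess empirical risk is $O\big(t\log^2(2\min\{d,\eps n\})/(\eps n)\big)$.
\end{lemma}

\begin{proof}
\textbf{Privacy Analysis.}
Fix $c_{k-1}$. Subtracting the constant $F(c_{k-1})$ from $F_k$ does not change the distribution of $z_k$. For $z\in19r_kB$, the resulting score is a minimum of $F(x)-F(c_{k-1})$ over a data-independent set of points $x$ with $\|x-c_{k-1}\|\le20r_k$. Replacing a record changes $F$ by a $2$-Lipschitz function, so it changes this score by at most $40r_k$. By Lemma~\ref{lem:em}(i), stage $k$ is $\eps_k$-DP. Since $\sum_k\eps_k=\eps$, the claim follows by basic composition.

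\medskip\noindent\textbf{Utility Analysis.}
We track the best loss available near the current center,
\[
G_k:=\min\{\cLa(\theta):\theta\in\Theta,\ \|\theta-c_k\|\le9r_k\}.
\]
Since $\diam(\Theta)\le9t$, we have $G_0=\min_\Theta\cLa$.

Condition on $c_{k-1}$, let $\theta$ attain $G_{k-1}$, and put $v:=\theta-c_{k-1}\in K\cap18r_kB$. Every $z\in v+r_kB$ lies in $19r_kB$ and satisfies $F_k(c_{k-1}+z)\le F(\theta)=G_{k-1}$. Moreover,
\[
\nu'_k(v+r_kB)\ge\exp(-3\min\{2^k,d\}).
\]
For $2^k\le d$ this is the covering property, and for $2^k>d$ it holds because $19^{-d}\ge e^{-3d}$. As $r_k\min\{2^k,d\}=tb_k^2$, Lemma~\ref{lem:em}(ii) gives
\begin{equation}\label{eq:step}
\E[F_k(y_k)\mid c_{k-1}]\le G_{k-1}+\frac{240\,tb_k^2}{\eps_k}=G_{k-1}+\frac{240\,t\Lambda b_k}{\eps}.
\end{equation}

Next we show that $G_k\le F_k(y_k)$. Let $x\in y_k+r_kB$ attain $F_k(y_k)$, and let $\delta:=\dist(y_k,\Theta)$. Then $\|x-c_k\|\le\delta+2r_k$ and $|\dist(x,\Theta)-\delta|\le r_k$. There are two cases.
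\begin{itemize}[nosep,leftmargin=6mm]
\item If $\delta\ge3r_k$, then $F(x)\ge\cLa(c_k)-n(\delta+2r_k)+3n(\delta-r_k)\ge\cLa(c_k)\ge G_k$.
\item If $\delta<3r_k$, let $\theta'$ be a point of $\Theta$ nearest to $x$. Then $\|\theta'-c_k\|\le4r_k+5r_k=9r_k$, and so $G_k\le\cLa(\theta')\le\sum_i\tilde\ell_i(x)+n\dist(x,\Theta)\le F(x)$.
\end{itemize}
Summing~\eqref{eq:step} over $k$ now gives $\E G_T\le G_0+240\,t\Lambda^2/\eps$. Also $\cLa(c_T)\le G_T+9nr_T\le G_T+9t/\eps$. The lemma follows because $\Lambda\le\min\{T,\log d+4\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $S:=S(\Theta)$. If $\eps n<3$, we output $\theta_0$, whose excess risk is at most $\diam(\Theta)\le3S$. Otherwise we run Algorithm~\ref{alg:main} with privacy parameter $\eps/3$. We take $t:=16sJ^2$ and let $\nu_k$ be the law of $2^{-k}Y$, where $Y$ has density proportional to $e^{-V_s}$. It remains to choose $s$ and to implement the algorithm.

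\medskip\noindent\textbf{Running Time.}
The functions $\|\cdot\|$, $\|\cdot\|_K$, $\tilde\ell_i$, $F_k$ and $V_s$ are obtained from the oracles by a bounded number of nested bisections and convex minimizations. By Fact~\ref{fact:algo}(i), they can be evaluated to polynomially many bits in polynomial time, and $c_k$ can be computed from $y_k$. When $2^k\le d$, stage $k$ samples from the density on $19r_kB$ proportional to
\[
\exp\Big(-\frac{\eps_k}{80r_k}F_k(c_{k-1}+z)-V_s(2^kz)\Big).
\]
When $2^k>d$, the last term is absent. In both cases the density is log-concave. For the values of $s$ considered below, all radii, inverse radii and Lipschitz constants are at most $(dnR)^{O(1)}$. By Fact~\ref{fact:algo}(ii), the whole algorithm can be simulated within total variation distance $\eta$ in time polynomial in $d$, $n$, $\log R$ and $\log(1/\eta)$.

\medskip\noindent\textbf{Choosing $s$.}
We have $2R^{-2}\le\diam(\Theta)\le2R^2$, so Lemma~\ref{lem:entropy}(i) gives $R^{-2}\le4S\le16dR^2$. We try $s=2^iR^{-2}$ for $i=0,1,\dots$, until $s$ exceeds $16dR^2$. For each candidate we estimate $\Pr[\|Y\|\le16sJ^2]$ by sampling. This takes polynomial time: since $\|y\|_K/J\le V_s(y)\le\|y\|_K$, all but $\eta$ of the mass of $Y$ lies in a Euclidean ball of radius $(dR\log(1/\eta))^{O(1)}$, where Fact~\ref{fact:algo}(ii) applies. We keep the first $s$ whose estimate is at least $5/8$, or the last $s$ if there is none. This step does not use $D$.

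If $s\ge4S$, then $s\ge S(K)$, and the true probability is at least $3/4$ by Theorem~\ref{thm:noise} and Markov's inequality. We draw enough samples that, with probability $1-1/n$, every estimate is within $1/8$ of the truth. In that event the chosen $s$ is at most $8S$, and $\Pr[\|Y\|\le t]\ge1/2$. Lemmas~\ref{lem:family} and~\ref{lem:local} then give the stated risk, since $t\le128SJ^2$. The failure event adds at most $\diam(\Theta)/n\le3S/n$.

\medskip\noindent\textbf{Restoring Pure Privacy.}
We remove the effect of the simulation error by a standard mixing step. Fix $s$. Partition a box containing $\Theta$ into $M$ cubes of diameter at most $R^{-2}/n$, with $\log M$ polynomially bounded. Take the cube containing the simulated output, and with probability $1/n$ replace it by a uniformly random cube. Return a point of $\Theta$ whose distance to the center of the cube is within $R^{-2}/n$ of the minimum. These steps add $O(\diam(\Theta)/n)$ to the risk.

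Set $\eta:=\eps/(3nM)$. Under both the exact and the simulated algorithm, each cube now has probability at least $1/(nM)$, and the two probabilities differ by at most $\eta$. They are therefore within a factor $1+\eps/3\le e^{\eps/3}$ of each other. The exact algorithm is $(\eps/3)$-DP, so the simulated one is $\eps$-DP. The simulation error adds at most $\eta\diam(\Theta)$ to the risk.
\end{proof}

\subsection{A Nearly Matching Lower Bound}\label{sec:lb}

The lower bound is a packing argument in the style of~\cite{HT10,BST14}. It applies in every geometry because the distance to a point is always a valid record.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Fix $r$ with $N:=N(\Theta,r)\ge2$. A maximal subset of $\Theta$ with pairwise distances greater than $r$ gives a cover, so it contains $N$ points $\theta_1,\dots,\theta_N$. The balls $W_j:=\theta_j+\frac r2B$ are disjoint. Let $k:=\min\{n,\lceil\ln N/(2\eps)\rceil\}$, so that $e^{k\eps}\le e\sqrt N$. Let $D_0$ consist of $n$ zero functions, and obtain $D_j$ by replacing $k$ of them with $\theta\mapsto\|\theta-\theta_j\|$.

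Given an $\eps$-DP algorithm $\cM$, choose $j$ with $\Pr[\cM(D_0)\in W_j]\le1/N$. If $N\ge30$, group privacy gives $\Pr[\cM(D_j)\in W_j]\le e/\sqrt N\le1/2$. If $N<30$, it gives $\Pr[\cM(D_j)\notin W_j]\ge1/(2e\sqrt N)\ge1/30$. In both cases the expected excess empirical risk on $D_j$ is at least
\[
\frac1{30}\cdot\frac kn\cdot\frac r2\ge\frac{r\min\{\eps n,\ln N\}}{120\,\eps n}.
\]
Taking the supremum over $r$ proves the first claim. The second follows from Lemma~\ref{lem:entropy}(iii).
\end{proof}

\paragraph{Linear Queries.}
In the model of~\cite{HT10}, we are given a matrix $A$ with $d$ linearly independent rows and must release $Ax$. The input $x$ is a real vector, and neighbors are at $\ell_1$ distance at most $1$. Let $K_A$ be the image of the unit $\ell_1$ ball under $A$. By Theorem~\ref{thm:noise} applied to $K_A$, releasing $Ax+Y/\eps$ is $\eps$-DP and has expected error at most $4J^2S(K_A)/\eps$ in the norm $\|\cdot\|$. Conversely, take a packing $Ax_1,\dots,Ax_N$ of $K_A$ with $\|x_j\|_1\le1$. The argument above, applied to the inputs $0$ and $\lceil\ln N/(2\eps)\rceil x_j$, shows that every $\eps$-DP mechanism has worst-case expected error at least $S(K_A)/(120\eps)$.

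\subsection{Tight Examples for Upper and Lower Bounds}\label{sec:tight}

Without a limit on the running time, Algorithm~\ref{alg:main} can be run with nets. This gives, for every $n$,
\begin{equation}\label{eq:sandwich}
\Omega\big(S_{\eps n}(\Theta)\big)\le\eps n\cdot\Risk_{n,\eps}(\Theta)\le O\big(S_{\eps n}(\Theta)\log^2(2\min\{d,\eps n\})\big).
\end{equation}
To see this, let $m:=\eps n$ and $t:=8S_m$. For $k\le T$ we have $r_k/2>S_m/m$, and therefore $\ln N(K,r_k)\le2\ln N(\Theta,r_k/2)\le4S_m/r_k\le2^k$. So the uniform measures on the centers of optimal covers of $K$ form a $t$-covering family, and Lemma~\ref{lem:local} applies. We now show that both ends of~\eqref{eq:sandwich} are attained.

\paragraph{Tight Lower Bound Example.}
For $\Theta=B$, comparing volumes gives $S(\Theta)=\Omega(d)$. The exponential mechanism has risk $O(d/(\eps n))$~\cite{BST14}.

\paragraph{Tight Upper Bound Example.}
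Let $\Theta:=\prod_{j=1}^d[-j^{-2},j^{-2}]$, with the $\ell_1$ norm. The proof below is a fingerprinting argument~\cite{BUV14} with a product as its test statistic.

\begin{lemma}
This body has $S(\Theta)\le12$. For all large $d$, and all even $n$ that are large enough in terms of $d$ and $\eps$, we have $\Risk_{n,\eps}(\Theta)=\Omega(\log^2d/(\eps n))$.
\end{lemma}

\begin{proof}
For $r\ge2$, one ball covers $\Theta$. For $r<2$, let $q:=\lceil2/r\rceil$. Round each coordinate $j\le q$ to within $q^{-2}$, using $\lceil(q/j)^2\rceil$ values, and set the other coordinates to zero. The total error is at most $2/q\le r$. Hence $\ln N(\Theta,r)\le\sum_{j\le q}\ln(2q^2/j^2)\le3q$, and $S(\Theta)\le12$.

For the lower bound, let $H:=\sum_{j\le d}1/j$ and assume $H\ge32$. Put $w_j:=4\eps/(jH)\le1/8$, so that $\sum_jw_j=4\eps$. Draw $Z\in\{\pm1\}^{n\times d}$ with probability proportional to $\exp(-\sum_jw_j|X_j|)$, where $X_j:=\frac12\sum_iZ_{ij}$ is an integer. Record $i$ is the function $\theta\mapsto-\langle Z_i,\theta\rangle$, where $Z_i$ is the $i$th row. Let $\sigma\in\{\pm1\}^d$ be the vector of signs of the output of an $\eps$-DP algorithm, with zero counted as positive. Let $\xi_j:=1$ if $\sigma_jX_j>0$, and $\xi_j:=-1$ otherwise. Below, $o(1)$ refers to $n\to\infty$.

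For $\tau\in\{\pm1\}^d$, define
\[
\psi_i(\tau,Z):=\frac{\mathbf 1[Z_i=\tau]}{\Pr[Z_i=\tau\mid\text{the other rows of }Z]}.
\]
If record $i$ were replaced by the zero function, the output would be independent of $Z_i$ given the other rows, and $\psi_i(\sigma,Z)$ would have mean $1$. By privacy, $\E\psi_i(\sigma,Z)\le e^\eps$ on the true dataset.

When $Z_i=\sigma$, flipping $Z_{ij}$ changes $|X_j|$ by $-\xi_j$. The columns are independent, so in that case
\[
\psi_i(\sigma,Z)=\prod_j(1+e^{w_j\xi_j})\ge2^d\exp\Big(\tfrac12\sum_jw_j\xi_j\Big).
\]
Under the uniform distribution, $X_j=0$ has probability at least $1/(n+1)$. So the law of $Z$ has density at most $(n+1)^d$ relative to the uniform one. By Hoeffding's inequality, with probability $1-o(1)$ every sign pattern occurs in at least $(1-o(1))2^{-d}n$ rows. Averaging over $i$ gives $\E\exp(\frac12\sum_jw_j\xi_j)\le e^\eps+o(1)$. By Jensen's inequality, $\sum_jw_j\E\xi_j\le2\eps+o(1)$, that is,
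\[
\sum_jw_j\Pr[\xi_j=-1]\ge\eps-o(1).
\]

The law of $X_j$ converges to the distribution on the integers proportional to $e^{-w_j|x|}$, whose atoms are at most $w_j/2$. Thus $\Pr[|X_j|<1/(16w_j)]\le1/8+o(1)$. When $\xi_j=-1$, coordinate $j$ contributes at least $2|X_j|/j^2$ to the unnormalized excess risk. Using $j^{-2}=(w_jH/(4\eps))^2$, the expected total is at least
\[
\sum_j\frac{\Pr[\xi_j=-1]-1/8}{8w_jj^2}-o(1)
=\frac{H^2}{128\eps^2}\sum_jw_j\Big(\Pr[\xi_j=-1]-\frac18\Big)-o(1)
\ge\frac{H^2}{256\eps}-o(1).\qedhere
\]
\end{proof}

\subsection{A Query Lower Bound for Small Datasets}

A small ball with one long spike is an easy body, whereas a small ball with exponentially many spikes is a hard one. The data can point to one spike, but membership queries cannot reveal whether there are others. Hidden spikes are also the reason that the diameter of a body is hard to estimate~\cite{BGK01}.

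\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $m:=\eps n$, $\rho:=\sqrt{6m/d}<1$ and $M:=\lceil4e^m\rceil\le5e^m$. Let $u_1,\dots,u_M$ be independent uniformly random unit vectors. We use the standard bound $\Pr[\langle v,u_j\rangle>a]\le e^{-da^2/2}$, valid for any fixed unit vector $v$ and $a>0$. Define
\[
\Theta_1:=\mathrm{conv}(\rho B_2\cup\{u_1\}),\qquad\Theta_*:=\mathrm{conv}(\rho B_2\cup\{u_1,\dots,u_M\}).
\]
Both bodies are presented with center $0$ and $R=d$. Every point of $\Theta_1$ is within $\rho$ of the segment $[0,u_1]$. Optimizing over this segment, by Theorem~\ref{thm:main} in dimension one, shows that $\Risk_{n,\eps}(\Theta_1)=O(\rho+1/m)$. It thus suffices to show that the given algorithm $\cM$ has risk $\Omega(1)$ on $\Theta_1$ for some $u_1$.

Let $D_j$ consist of $n$ copies of $\theta\mapsto-\langle u_j,\theta\rangle$, and let $W_j:=\{\theta\in B_2:\langle u_j,\theta\rangle>7/8\}$. Every point of $W_j$ is at distance less than $1/2$ from $u_j$. The sets $W_j$ are therefore disjoint unless $\langle u_i,u_j\rangle>1/2$ for some $i\ne j$, which has probability at most $M^2e^{-d/8}\le0.01$. When they are disjoint, group privacy with respect to the all-zero dataset gives $\sum_j\Pr[\cM^{\Theta_*}(D_j)\in W_j]\le e^m$. By symmetry among the $u_j$,
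\[
\Pr[\cM^{\Theta_*}(D_1)\in W_1]\le e^m/M+0.01\le0.26.
\]

Now run $\cM^{\Theta_1}(D_1)$ and $\cM^{\Theta_*}(D_1)$ with the same coins. The runs agree unless some query $x$ of the first run lies in $\Theta_*\setminus\Theta_1$. If $x\notin\Theta_1$, there is a unit vector $v$, determined by $x$ and $u_1$, with $\langle v,x\rangle>\max_{\theta\in\Theta_1}\langle v,\theta\rangle\ge\rho$. Then $x\in\Theta_*$ requires $\langle v,u_j\rangle>\rho$ for some $j\ge2$. The first run is independent of $u_2,\dots,u_M$, so the runs differ with probability at most $e^mMe^{-3m}\le5e^{-m}\le0.04$.

Hence, for some $u_1$, we have $\Pr[\cM^{\Theta_1}(D_1)\in W_1]\le0.3$. Every output outside $W_1$ has excess empirical risk at least $1/8$.
\end{proof}

\section{DP Regression under Shape Constraints}\label{sec:shape}

\begin{proof}[Proof of Corollary~\ref{cor:shape}]
We identify a function on a finite set with its vector of values, and we use the supremum norm. Then $f\mapsto\ell(f(x_i),y_i)/L$ is a valid record.

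(i) Let $\Theta\subseteq[0,1]^{\cX}$ be the polytope of monotone functions. Assigning equally spaced values along a linear extension gives the center of an inscribed ball, so $\Theta$ is $O(|\cX|)$-bounded. For $q:=\lceil1/(2r)\rceil$, the $q-1$ upper sets $\{f>j/q\}$ with $0<j<q$ determine $f$ to within $r$. Upper sets are in bijection with antichains, so $N(\Theta,r)\le a(\cX)^{q-1}$. This gives $S(\Theta)\le\frac12\ln a(\cX)$, and Theorem~\ref{thm:main} applies.

(ii) Round each $x_i$ to the grid $\Gamma\subseteq[0,1]^2$ of spacing $1/n$. This changes the risk of every function in the class by $O(L/n)$. The restrictions of the class to $\Gamma$ form the polytope
\[
\Theta=\big\{\theta\in[0,1]^\Gamma:\ \forall a\in\Gamma\ \ \exists g_a\in[-1,1]^2\ \ \forall b\in\Gamma,\ \ \theta_b\ge\theta_a+\langle g_a,b-a\rangle\big\}.
\]
Membership in $\Theta$ is a linear program, and each $\theta\in\Theta$ extends to the function $x\mapsto\max\{0,\max_a(\theta_a+\langle g_a,x-a\rangle)\}$ in the class. The point $\theta_a=(1+\|a\|_2^2)/8$ satisfies the constraints with $b\neq a$ with slack at least $1/(8n^2)$, so $\Theta$ is $O(n^2)$-bounded. Bronshtein~\cite{Bronshtein76} proved that uniformly bounded, uniformly Lipschitz convex functions on $[0,1]^p$ have metric entropy $O_p(r^{-p/2})$ in the supremum norm. With $p=2$ this gives $S(\Theta)=O(1)$, and we apply Theorem~\ref{thm:main} with $d=(n+1)^2$.
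\end{proof}

Since $S$ is monotone under inclusion, the same bounds hold under further convex constraints, provided that the resulting body is presented as in Section~\ref{sec:prelim}. In~\cite{GKKM22}, Lipschitz and convexity constraints were handled case by case, on totally ordered sets.

\section{Additional Related Work}\label{sec:related}

Private empirical risk minimization goes back to~\cite{CMS11}, and its worst-case rates in Euclidean space were determined in~\cite{BST14}. Most work on other geometries concerns approximate DP. This includes bounds in terms of Gaussian width~\cite{TTZ14,SZW23}, rates for $\ell_p$ spaces~\cite{AFKT21,BGN21}, and a regularized exponential mechanism for general norms~\cite{GLLST23}. Asi et al.~\cite{AFKT21} also give a pure-DP rate for smooth losses in $\ell_1$ geometry. Privately shrinking the domain over several rounds is a familiar technique~\cite{BST14,FKT20,GTU23}, usually driven by strong convexity of the loss or of a regularizer. We instead score a region by its best point, as in~\cite{GKKM22}.

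For linear queries, mechanisms that are nearly optimal for each workload have been studied since~\cite{HT10,BDKT12,NTZ13}. Those constructions decompose the space into orthogonal subspaces, and for Euclidean error they lose a smaller logarithmic factor than Theorem~\ref{thm:noise}. Chaining was applied to query release in~\cite{BBNS19}. Recent lower bounds for continual counting~\cite{BDL26,HL26} give another setting in which the known packing bound is loose by a logarithmic factor.

\section{Conclusions}\label{sec:conc}

We showed that metric entropy determines the cost of pure privacy for convex Lipschitz optimization in every geometry, up to logarithmic factors. Once $n\ge d/\eps$, a single polynomial-time algorithm attains this cost. The fast rate for isotonic regression is one instance: monotone functions have entropy of order $1/r$ at scale $r$.

Several questions remain open. Our efficient algorithm loses a factor $O(\log^2(2d))$ more than the inefficient one in~\eqref{eq:sandwich}, and we do not know whether this is necessary. A characterization up to constants would require a finer invariant than $S(\Theta)$. Theorem~\ref{thm:oracle} concerns bodies given by oracles, so explicitly described polytopes might still admit efficient, nearly optimal algorithms for all $n$. Finally, our running time is a large polynomial, and a faster sampler for the potential~\eqref{eq:V} would be a first step toward a practical method.

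\end{document}
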